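# Memorization Beyond the Worst Case: Near-Optimal Threshold Nets From Mutual Coverings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirksen, Finke and Genzel showed that two classes of data can be interpolated by a threshold network whose size depends on a mutual covering of the classes and not on the number of samples. Their network uses one neuron for each of the $M$ components of one class, and they asked whether their method can be modified to match the best worst-case bounds. We give a polynomial-time randomized algorithm that reduces $M$ to $M^{1/2+O(\rho^2)}$, where $\rho$ is the relative radius of the components. It works under a weaker radius condition and recovers the worst-case bounds as a special case. It can also be tuned so that $M$ no longer multiplies the inverse separation in the number of parameters. Lower bounds for arbitrary depth and real weights show that, for large coverings, our parameter bound is optimal up to logarithmic factors. So is our neuron bound when $\rho\lesssim\log^{-1/2}M$.

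## 1 Introduction

Neural networks are routinely trained until they fit their training data exactly. The size at which this becomes possible marks the start of the second descent of the test error (Belkin et al., 2019). Results on *memorization capacity* bound this size for the least favorable data set. For threshold activations and $N$ samples at mutual distance at least $\delta$ in a ball of radius $R$, Rajput et al. (2021) showed that $\widetilde O(R/\delta+\sqrt N)$ neurons suffice.

Dirksen, Finke and Genzel (2024), henceforth DFG, replaced $N$ by the number of components in a *mutual covering*, which can be far smaller. However, their network grows linearly in this number, so on unstructured data it loses against the worst-case bound. They proved that their algorithm cannot avoid this, and left open whether a modification can.

In this paper, we obtain both savings at once. The main step is to let a single neuron recognize many whole components. We then prove lower bounds in terms of the same geometric quantities.

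### 1.1 Summary of Results

Let $\mathcal X^-,\mathcal X^+\subset R\mathbb B_2^d$ be nonempty and disjoint. A function $F$ *interpolates* them if $F=-1$ on $\mathcal X^-$ and $F=+1$ on $\mathcal X^+$.

**Definition 1 (Mutual covering; DFG).** A mutual covering consists of $M^-$ centers in $\mathcal X^-$ and $M^+$ centers in $\mathcal X^+$, with a radius $r_\ell\ge0$ for each center $c_\ell$. The *component* $\mathcal X_\ell$ is the set of points in the class of $c_\ell$ within distance $r_\ell$ of $c_\ell$. The components must cover both classes.

Let $\delta_\ell$ be the distance from $c_\ell$ to the nearest center of the other class, and assume that all $\delta_\ell\ge\delta>0$. With the Gaussian mean width $w(\mathcal S)=\mathbb E\sup_{x\in\mathcal S}|\langle g,x\rangle|$, set
$$
\rho=\max_\ell\frac{r_\ell}{\delta_\ell},\qquad
\kappa=\max_\ell\frac{w^2(\mathcal X_\ell-c_\ell)}{\delta_\ell^2},\qquad
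\omega=\max_\ell\frac{w^2(\mathcal X_\ell-c_\ell)}{\delta_\ell^3},
$$
and abbreviate
$$
k=1+\kappa,\qquad n_0=R/\delta+R\omega .
$$
The number $k$ is a local dimension. It satisfies $k\le 2n_0$ and $k\le 2d$, and $k\lesssim\log(2N)$ for $N$ samples.

DFG assume $r_\ell\le c\,\delta_\ell/\log^{1/2}(eR/\delta_\ell)$ for a small constant $c$, which implies $\rho\le2c$. They obtain two hidden layers with
$$
\widetilde O(n_0+M^-)\ \text{ neurons}\qquad\text{and}\qquad \widetilde O(dn_0+n_0M^-)\ \text{ parameters}.\tag{1}
$$

**Theorem 2 (Informal).** Suppose that the classes are finite and have a mutual covering with $\rho<1/2$. Put $q=\rho/(1-\rho)$. Given the data and the negative centers, Algorithm 1 runs in polynomial time and, with high probability, outputs an interpolating fully-connected threshold network with five hidden layers. Depending on a tuning parameter, the network has
$$
\widetilde O\Big(n_0+\sqrt{kM^-}\,\big(M^-/k\big)^{q^2/2}\Big)\ \text{ neurons}\qquad\text{or}\qquad \widetilde O(dn_0+kM^-)\ \text{ parameters}.\tag{2}
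$$
If $\rho\lesssim\log^{-1/2}(2M^-)$, a single network has $\widetilde O(n_0+\sqrt{kM^-})$ neurons and $\widetilde O(dn_0+kM^-)$ parameters. If $\rho<1/4$, all of this holds without knowledge of the centers, with $q=2\rho/(1-2\rho)$.

Up to logarithms, each bound in (2) is at most its counterpart in (1). The neuron bound is polynomially smaller once $M^-$ is polynomially larger than $n_0$. The radius condition has lost its logarithm and now covers the whole range in which balls of opposite classes are guaranteed to be disjoint.

Covering every sample by itself gives $\rho=\kappa=\omega=0$. We then get $\widetilde O(R/\delta+\sqrt N)$ neurons and $\widetilde O(dR/\delta+N)$ parameters. These are the bounds of Rajput et al., which answers the question of DFG.

Two further results complement Theorem 2.

- **Two hidden layers.** The same power of $M^-$ is attained in the architecture of DFG, with $kR/\delta$ in place of both $k$ and $n_0$ (Theorem 8).
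- **Optimality.** For large coverings, the parameter bound in (2) is optimal up to logarithms for every fixed $\rho\in(0,1/2)$. The neuron bound is optimal up to logarithms and the factor $(M^-/k)^{q^2/2}$ (Theorem 10). We do not know whether this factor is necessary.

Like (1), our bounds do not involve the number of samples.

**Corollary 3.** Interpolating networks of the sizes in (2) also exist for infinite classes.

### 1.2 Organization

Sections 1.3 and 1.4 cover earlier work and notation. Section 2 presents the algorithm and the formal results, which are proved in Section 3. Section 4 concludes.

### 1.3 Related Works

**Memorization capacity.** The idea of making one threshold neuron responsible for many samples goes back to Baum (1988). It underlies the $\sqrt N$ bounds of Vershynin (2020) and Rajput et al. (2021). These constructions treat finitely many points, whereas we must handle every point of a component. Rajput et al. also proved that the first layer may need $\widetilde\Omega(\sqrt{R/\delta})$ neurons. We borrow their idea of using random clusters in Theorem 10(b). Memorizing balls of a common radius with ReLU networks is studied by Egosi et al. (2025) and Kim et al. (2025).

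**Instance-specific bounds.** Mutual coverings originate in the work of Dirksen et al. (2022) on separation by random ReLU networks; see Liu and Yang (2026) for recent work on that problem. Dirksen, Finke and Geuchen (2026) extended DFG to invariant convolutional networks. Their bound keeps the linear dependence on the covering number and the logarithm in the radius condition.

**Random features and group tests.** We use the random Fourier features of Rahimi and Recht (2007). We also use the observation of Schellekens and Jacques (2020) that pairing them with square waves still reproduces the kernel. Testing proximity to a group of points is the purpose of distance-sensitive Bloom filters (Kirsch and Mitzenmacher, 2006; Engels et al., 2021), which inspired the maximum in the proof of Proposition 6. The exponent $q^2$ is familiar from Euclidean locality-sensitive hashing (Andoni and Indyk, 2006).

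**Disambiguation.** Alon et al. (2021) asked whether classifiers with a margin can be extended to a class of total functions with dimension-free VC dimension. Bourneuf et al. (2026) showed that they cannot. Our lower bound needs a quantitative statement of this kind for many sites at once, Lemma 12. Its proof uses a sequential coupling in the spirit of Marton (1986) and Etesami et al. (2020).

### 1.4 Setup and Notation

Networks are layered and feed-forward. Hidden neurons use the activation $\mathbb 1[y>0]$, and the output uses $\operatorname{sign}$, with $\operatorname{sign}(0)=1$. The parameters of a fully-connected network are all its weights and biases, including zeros. A left-continuous step function of $\langle g,x\rangle$ with $j$ jumps is an affine function of $j$ neurons. We always take the left-continuous version of a step function.

We write $\mathrm d$ for Euclidean distance, $\mathrm d_H$ for Hamming distance, and $[y]_T$ for the point of $[-T,T]$ nearest to $y$. The symbols $C,c,\lesssim,\simeq$ refer to absolute constants. The notation $\widetilde O$ hides a factor
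$$
C_q\log^{C}\big(8RkmM^-M^+/(\delta\eta)\big).
$$
Here $\eta\in(0,1)$ is the failure probability, $m$ is the number of anchors defined below, and $C_q$ is bounded while $q$ stays away from $1$. Polynomial time means polynomially many real-number operations in $N$, $d$ and the network size.

## 2 Interpolation Algorithm and Main Results

The construction has three steps.

1. We choose representatives of $\mathcal X^-$, called anchors, and divide them into groups.
2. For each length scale, two random layers map the data to a small sphere and nearly preserve distances up to that scale.
3. On top of a third random layer, one neuron per group and scale tests proximity to the group. The answers are read from coarse to fine, because fine scales are unreliable on large components.

Fix $q\in[0,1)$ and write $\Delta(a)=\mathrm d(a,\mathcal X^+)$.

**Definition 4 (Anchors).** A finite set $\mathcal A\subset\mathcal X^-$ is a set of *$q$-anchors* if:

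- **(A1)** every $x\in\mathcal X^-$ lies in a component $\mathcal X_\ell$ such that $\|x-a\|_2\le q\Delta(a)$ and $\delta_\ell\le4\Delta(a)$ for some $a\in\mathcal A$;
- **(A2)** $\|x-a\|_2\ge\delta_j/2$ for every $a\in\mathcal A$ and every $x$ in a positive component $\mathcal X_j$.

The *greedy rule*, a variant of the forward selection of DFG, does not need the covering. While $\mathcal X^-$ has an unmarked point $a$, it makes $a$ an anchor and marks all points within distance $q\Delta(a)$ of it.

**Proposition 5 (Finding anchors).**

(a) If $\rho<1/2$ and $q\ge\rho/(1-\rho)$, the negative centers are $q$-anchors.

(b) If $\rho\le1/4$, the greedy rule produces $q$-anchors. Their number is at most $M^-$ if $q\ge2\rho/(1-2\rho)$, and at most $M^-e^{C\kappa/q^2}$ for every $q>0$.

Let $m=|\mathcal A|$, choose a group size $s\in\{1,\dots,m\}$, and put
$$
\beta=\frac{1+q^2}{1-q^2},\quad
\varepsilon=\frac{1-q^2}{12\log(4m)},\quad
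\alpha=q^2+4\varepsilon,\quad \alpha'=1-2\varepsilon,\quad
u=\frac{\log(4s)}{\alpha'-\alpha},\quad p=e^{-u\alpha}.
$$
Note that $\varepsilon\le1/16$ and $\alpha'-\alpha\ge(1-q^2)/2$. We call a point $z$ *near* a set $G$ if $\mathrm d(z,G)^2\le\alpha$, and *far* from it if $\mathrm d(z,G)^2\ge\alpha'$.

**Wave layers.** Given a dimension $K$ and a radius $\Lambda\ge1$, set
$$
T=\Lambda\sqrt{8u\log(32\sqrt s/p)},\qquad D=\lceil CsKp^{-2}\log(2sKT/p)\rceil .
$$
A *random wave* is the function
$$
\phi(z)=\operatorname{sign}\cos\big([\langle g,z\rangle]_T+b\big),\qquad g\sim N(0,2uI_K),\quad b\sim\mathrm{Unif}[0,2\pi],
$$
with $g$ and $b$ independent. It is an affine function of at most $T+1$ neurons. A *wave layer* for $\Lambda\mathbb B_2^K$ with failure probability $\eta'$ consists of the neurons of $\lceil\log_2(1/\eta')\rceil$ blocks of $D$ waves, all independent.

**Proposition 6 (One neuron detects a group).** Let $G\subset\mathbb R^K$ have between $1$ and $s$ points. With probability at least $1-\eta'$, there is a neuron on top of the wave layer that fires on all points of $\Lambda\mathbb B_2^K$ near $G$ and on no point of $\Lambda\mathbb B_2^K$ far from $G$. The layer has width $C_q\Lambda Ks^\beta$, up to a power of $\log(2sK\Lambda/\eta')$.

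**Scales.** Let $t_1<\dots<t_J$ be the numbers $2R(1+\varepsilon)^{-i}$, $i=0,1,\dots$, that are at least $\delta/4$. Then $J=\widetilde O(1)$. For $y\in[\delta/2,2R]$, let $\tau(y)$ be the largest scale not exceeding $y$, so that $y\le(1+\varepsilon)\tau(y)$. The scale of an anchor is $t(a)=\tau(\Delta(a))$, which is defined by (A2).

**Wrapping maps.** For a scale $t$, set
$$
K_t=\Big\lceil C\varepsilon^{-4}\Big(\min\{\kappa,\omega t\}+\log\frac{2mJ(M^-+M^+)}{\eta}\Big)\Big\rceil,\qquad
\lambda=R\sqrt{2\log(64/\varepsilon^2)},\qquad Q=\lceil51/\varepsilon^2\rceil .
$$
Draw independent $g_1,\dots,g_{K_t}\sim N(0,I_d)$ and let $\theta_j(x)=\sqrt\varepsilon\,[\langle g_j,x\rangle]_\lambda/t$. Let $\bar\theta_j(x)$ be $\theta_j(x)$ rounded up to a multiple of $2\pi/Q$. Define
$$
\Psi_t(x)=(\varepsilon K_t)^{-1/2}\big(e^{\mathrm i\bar\theta_j(x)}\big)_{j\le K_t}\in\mathbb C^{K_t}=\mathbb R^{2K_t}.
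$$
Its values have norm $\varepsilon^{-1/2}$, however large $R/t$ is.

> **Algorithm 1 (Interpolation by groups).**
>
> *Input:* the data, $q$-anchors $\mathcal A$, and a group size $s$.
>
> 1. Split the anchors of each scale into as few groups of size at most $s$ as possible.
> 2. *Layers 1 and 2.* For each scale $t$, draw $\Psi_t$. Layer 1 has a neuron for each jump of each $\bar\theta_j$. Layer 2 has the indicators of the $Q$ possible values of each $e^{\mathrm i\bar\theta_j}$. Thus $\Psi_t$ is a linear function of layer 2.
> 3. *Layer 3.* For each $t$, draw a wave layer for $\varepsilon^{-1/2}\mathbb B_2^{2K_t}$ with $\eta'=\eta/(2mJ)$ and apply it to $\Psi_t$.
> 4. *Layer 4.* For each group $G$ and scale $t$, use linear programming to find a neuron $\chi_{G,t}$ that fires on the samples $x$ with $\Psi_t(x)$ near $\Psi_t(G)$, and on none with $\Psi_t(x)$ far from it. Report failure if there is no such neuron.
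> 5. *Layer 5.* Let $P_t$ be the OR of $\chi_{G,t}$ over all groups. Let $P'_t$ be the OR over the groups of scale $t$.
> 6. Return $F=\operatorname{sign}\big(-\sum_{i=1}^J2^i(P_{t_i}+P'_{t_i}-1)\big)$.

The quantities $\delta,\kappa,\omega,M^\pm$ only set the scales and widths, so bounds on them suffice. We can now state the main result.

**Theorem 7 (Size of the interpolating net).** Suppose that finite classes have a mutual covering with $\rho<1/2$, and let $\mathcal A$ be a set of $m$ $q$-anchors. Algorithm 1 runs in polynomial time. With probability at least $1-\eta$, it outputs an interpolating network with hidden layers of widths
$$
\widetilde O(n_0),\qquad\widetilde O(k),\qquad\widetilde O(ks^\beta),\qquad\widetilde O(m/s),\qquad\widetilde O(1).
$$

Replacing the wrapping maps by a linear map gives a shallow variant.

**Theorem 8 (Two hidden layers).** Under the same assumptions, put $\bar n=kR/\delta$. A polynomial-time algorithm outputs, with probability at least $1-\eta$, an interpolating network with two hidden layers of widths $\widetilde O(\bar ns^\beta)$ and $\widetilde O(m/s)$. For a suitable $s$, it has $\widetilde O\big(\bar n+\sqrt{\bar nm}\,(m/\bar n)^{q^2/2}\big)$ neurons.

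Note that $\bar n\simeq n_0$ if $\kappa\lesssim1$ or if all $\delta_\ell\simeq\delta$.

**Remark 9.** Simple components allow the exponent $1/2+o(1)$ even for constant $\rho$. Suppose that $\rho\le1/4$ and $k\le\frac14\log M^-$. Using Proposition 5(b) with $q^2=\sqrt{k/\log M^-}$, and $s$ as in Section 3.4, gives $\widetilde O\big(n_0+\sqrt{M^-}\,e^{C\sqrt{k\log M^-}}\big)$ neurons.

Finally, we turn to lower bounds. Here $\rho$ and $\kappa$ are prescribed. Let $\mathfrak D$ be the family of finite data sets in $R\mathbb B_2^d$ that have a mutual covering with $M^\pm\le M$ and, for all $\ell$,
$$
\delta_\ell\ge\delta,\qquad r_\ell\le\rho\delta_\ell,\qquad w^2(\mathcal X_\ell-c_\ell)\le\kappa\delta_\ell^2 .
$$

**Theorem 10 (Lower bounds).** Let $0<\rho<1/2$, $M\ge2$, $\kappa\ge C\log(M/\rho)$, $R\ge C\delta$ and $d\ge\kappa/\rho^4$. The following hold for threshold networks of any depth with real weights.

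(a) Some data set in $\mathfrak D$ requires at least $W_0=c\kappa M/\log^3(\kappa M/\rho)$ nonzero weights and at least $c\min\{\sqrt{W_0},\rho^4W_0/\kappa\}$ neurons.

(b) If $M\ge C\kappa^3\rho^{-8}(R/\delta)\log\big(\kappa R/(\rho\delta)\big)$, some data set in $\mathfrak D$ requires at least $c\kappa R/\delta$ neurons in the first layer.

On $\mathfrak D$ we have $n_0\lesssim\kappa R/\delta$. In the range of (b), Theorems 2 and 10 therefore determine the worst case over $\mathfrak D$ for fully-connected networks, up to logarithms:
$$
\begin{aligned}
&d\kappa R/\delta+\kappa M&&\text{parameters, for each fixed }\rho\in(0,1/2),\\
&\kappa R/\delta+\sqrt{\kappa M}&&\text{neurons, for }\rho\le\log^{-1/2}M .
\end{aligned}
$$

## 3 Proofs

We use symmetrization, the bounded differences inequality, Sauer's lemma and concentration of the Gaussian norm in their standard forms (Vershynin, 2018). Other cited results are stated where they are needed.

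### 3.1 Proof of Proposition 5

Let $\mathcal X_\ell$ be a negative and $\mathcal X_j$ a positive component. Then $\|c_\ell-c_j\|_2\ge\max\{\delta_\ell,\delta_j\}$, and both radii are at most $\rho\|c_\ell-c_j\|_2$. Hence, for $a\in\mathcal X_\ell$ and $x\in\mathcal X_j$,
$$
\|x-c_\ell\|_2\ge(1-\rho)\max\{\delta_\ell,\delta_j\},\qquad
\|x-a\|_2\ge(1-2\rho)\max\{\delta_\ell,\delta_j\}.
$$
This gives (A2) in both cases. In case (a), it also gives $\Delta(c_\ell)\ge(1-\rho)\delta_\ell$, and (A1) follows with $a=c_\ell$.

In case (b), if $x\in\mathcal X_\ell$ is marked by $a$, then
$$
\delta_\ell/2\le\Delta(x)\le\Delta(a)+\|x-a\|_2\le2\Delta(a),
$$
which proves (A1). Two anchors in $\mathcal X_\ell$ are more than $q(1-2\rho)\delta_\ell$ apart. If $q\ge2\rho/(1-2\rho)$, this is impossible, so each component contains at most one anchor.

In general, Sudakov's inequality says that a set containing $\nu$ points at mutual distance at least $r$ has mean width at least $cr\sqrt{\log\nu}$. Applied to $\mathcal X_\ell-c_\ell$ with $r=q\delta_\ell/2$, it bounds the number of anchors in $\mathcal X_\ell$ by $e^{C\kappa/q^2}$. ∎

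### 3.2 Proof of Proposition 6

*A smooth detector.* Let $\gamma_a(y)=(4u/\pi)^{K/4}e^{-2u\|y-a\|_2^2}$, so that $\int\gamma_a\gamma_z=e^{-u\|a-z\|_2^2}$. Put
$$
h=\max_{a\in G}\gamma_a,\qquad f(z)=\int h\gamma_z .
$$
Since $h^2\le\sum_a\gamma_a^2$, we have $\int h^2\le s$. (With a sum in place of the maximum, this integral could be as large as $s^2$.) Since $\gamma_a\le h\le\sum_{a'}\gamma_{a'}$ for all $a\in G$,
$$
f(z)\ge p\ \text{ if $z$ is near }G,\qquad f(z)\le se^{-u\alpha'}=p/4\ \text{ if $z$ is far from }G.\tag{3}
$$

*Representation by waves.* For the unitary Fourier transform, $\hat\gamma_0$ is positive and $\hat\gamma_0^2$ is the density of $N(0,2uI_K)$. With $V=\hat h/\hat\gamma_0$, Plancherel's theorem gives
$$
f(z)=\mathbb E\big[V(g)e^{\mathrm i\langle g,z\rangle}\big],\qquad \mathbb E|V(g)|^2\le s .
$$
For every real $y$ we have $\mathbb E_b[e^{-\mathrm ib}\operatorname{sign}\cos(y+b)]=\frac2\pi e^{\mathrm iy}$. Thus $v=\frac\pi2\operatorname{Re}(V(g)e^{-\mathrm ib})$ satisfies
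$$
f(z)=\mathbb E\big[v\operatorname{sign}\cos(\langle g,z\rangle+b)\big],\qquad \mathbb Ev^2=\tfrac{\pi^2}8\,\mathbb E|V(g)|^2\le2s .
$$
For $\|z\|_2\le\Lambda$, the Cauchy–Schwarz inequality bounds the effect of clipping:
$$
|\mathbb E[v\phi(z)]-f(z)|\le2\sqrt{2s}\;\mathbb P(|\langle g,z\rangle|>T)^{1/2}\le4\sqrt s\,e^{-T^2/(8u\Lambda^2)}=p/8.\tag{4}
$$

*Sampling.* Consider one block $\phi_1,\dots,\phi_D$, with the corresponding variables $v_1,\dots,v_D$. It has at most $n=D(T+1)$ neurons. By the usual bound on the number of cells of a hyperplane arrangement, $(\phi_j(z))_j$ takes at most $(n+1)^K$ values on $\mathbb R^K$.

For $\Pi$ vectors of norm $r$, the expected largest absolute inner product with a random sign vector is at most $r\sqrt{2\log(2\Pi)}$. The vectors $(v_j\phi_j(z))_j$ have a common norm, whose mean is at most $\sqrt{2sD}$. Symmetrization therefore gives
$$
\mathbb E\sup_z\Big|\frac1D\sum_{j=1}^Dv_j\phi_j(z)-\mathbb E[v\phi(z)]\Big|\le\sqrt{\frac{32sK\log(n+1)}D}\le\frac p{16}.
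$$
By Markov's inequality, the supremum is at most $p/8$ with probability at least $1/2$. Hence this happens for some block with probability at least $1-\eta'$.

For that block, (3) and (4) show that $\frac1D\sum_jv_j\phi_j$ is at least $3p/4$ at near points of the ball and at most $p/2$ at far points. It is an affine function of the layer, so thresholding it at $5p/8$ gives the neuron.

*Width.* Using $\alpha'-\alpha\ge(1-q^2)/2$, we find
$$
\frac{2\alpha}{\alpha'-\alpha}-\frac{2q^2}{1-q^2}=\frac{2\varepsilon(4+2q^2)}{(1-q^2)(\alpha'-\alpha)}\le\frac{2}{(1-q^2)\log(4m)} .
$$
As $s\le m$, it follows that $sp^{-2}=s(4s)^{2\alpha/(\alpha'-\alpha)}\le C_qs^\beta$. Substituting this into $D(T+1)\lceil\log_2(1/\eta')\rceil$ completes the proof. ∎

### 3.3 Proof of Theorem 7

We say that a component $\mathcal X_\ell$ is *resolved* at scale $t$ if $\delta_\ell\le8t$.

**Lemma 11.** With probability at least $1-\eta/2$, the following hold for all scales $t$, all anchors $a$, and all $x$ in components resolved at scale $t$:
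$$
\begin{aligned}
\|x-a\|_2\le(1+\varepsilon)qt\ &\Longrightarrow\ \|\Psi_t(x)-\Psi_t(a)\|_2^2\le\alpha,\\
\|x-a\|_2\ge t\ &\Longrightarrow\ \|\Psi_t(x)-\Psi_t(a)\|_2^2\ge\alpha'.
\end{aligned}
$$

*Proof.* Fix $t$, $a$ and a resolved component $\mathcal X_\ell$. Then
$$
w^2(\mathcal X_\ell-c_\ell)\le512\,t^2\min\{\kappa,\omega t\}.
$$
Put $Y_j(x)=\cos(\theta_j(x)-\theta_j(a))$ and
$$
Z=\sup_{x\in\mathcal X_\ell}\Big|\frac1{K_t}\sum_j\big(Y_j(x)-\mathbb EY_j(x)\big)\Big| .
$$
Given $g_j$, the difference $Y_j(x)-Y_j(c_\ell)$ is a $t^{-1}$-Lipschitz function of $\langle g_j,x-c_\ell\rangle$ that vanishes at $0$.

The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that
$$
\mathbb E\sup_{y\in\mathcal S}\Big|\sum_j\epsilon_jf_j(y_j)\Big|\le2\,\mathbb E\sup_{y\in\mathcal S}\Big|\sum_j\epsilon_jy_j\Big|
$$
for bounded $\mathcal S$, independent random signs $\epsilon_j$, and $1$-Lipschitz functions $f_j$ with $f_j(0)=0$. Applying it conditionally on the $g_j$ after symmetrization yields
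$$
\mathbb EZ\le\frac2{\sqrt{K_t}}+\frac{4\,w(\mathcal X_\ell-c_\ell)}{t\sqrt{K_t}}\le\frac{\varepsilon^2}8 .
$$
By the bounded differences inequality, $\mathbb P(Z>\varepsilon^2/4)\le e^{-K_t\varepsilon^4/128}$. There are at most $mJ(M^-+M^+)$ triples $(t,a,\ell)$. So with probability at least $1-\eta/2$, we have $Z\le\varepsilon^2/4$ for all of them.

Let $y=\|x-a\|_2/t$. Without clipping, the mean of $Y_j(x)$ would be $e^{-\varepsilon y^2/2}$. Clipping changes the mean by at most $8e^{-\lambda^2/(2R^2)}=\varepsilon^2/8$. Rounding changes each cosine by at most $2\pi/Q\le\varepsilon^2/8$. Therefore
$$
\|\Psi_t(x)-\Psi_t(a)\|_2^2=\frac2{\varepsilon K_t}\sum_j\Big(1-\cos\big(\bar\theta_j(x)-\bar\theta_j(a)\big)\Big)
$$
is within $\varepsilon$ of $H(y)=\frac2\varepsilon(1-e^{-\varepsilon y^2/2})$. The function $H$ is increasing, $H(y)\le y^2$, and $H(1)\ge1-\varepsilon/4$. Since $(1+\varepsilon)^2q^2\le q^2+3\varepsilon$, both implications follow. ∎

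*Success probability.* Condition on the wrapping maps and apply Proposition 6 to each of the at most $mJ$ sets $\Psi_t(G)$. With probability at least $1-\eta$ in total, Lemma 11 holds and all the neurons $\chi_{G,t}$ exist. We work on this event.

*Interpolation.* Put $E_t=P_t+P'_t-1\in\{-1,0,1\}$. The sign of $\sum_i2^iE_{t_i}$ is the sign of the nonzero term with the largest scale.

Let $x\in\mathcal X^-$, and take $\ell$ and $a$ from (A1). For every $t\ge t(a)$, the component $\mathcal X_\ell$ is resolved and $\|x-a\|_2\le(1+\varepsilon)qt$. So $\chi_{G,t}(x)=1$ for the group $G$ containing $a$. It follows that $E_{t(a)}=1$ and $E_t\ge0$ for $t>t(a)$. Hence $F(x)=-1$.

Now let $x$ lie in a positive component $\mathcal X_j$, and set $t^*=\tau(\mathrm d(x,\mathcal A))$. By (A2), this scale is defined and $\delta_j\le4t^*$. Thus $\mathcal X_j$ is resolved at all scales $t\ge t^*$.

- Every anchor is at distance at least $t^*$ from $x$. So no $\chi_{G,t^*}$ fires, and $E_{t^*}=-1$.
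- For $t>t^*$, every anchor $a$ of scale $t$ satisfies $\|x-a\|_2\ge\Delta(a)\ge t$. So $P'_t=0$ and $E_t\le0$.

Hence $F(x)=+1$.

*Widths.* At scale $t$, each $\bar\theta_j$ has at most $1+\lambda Q/t=\widetilde O(R/t)$ jumps. The first layer therefore has width
$$
\sum_t\widetilde O\big((1+\omega t)R/t\big)=\widetilde O(n_0).
$$
Each indicator in layer 2 is a $\{0,1\}$-valued affine function of layer 1, and so is a neuron. There are $Q\sum_tK_t=\widetilde O(k)$ of them. Layer 3 has width $\widetilde O(ks^\beta)$ by Proposition 6. There are at most $m/s+J$ groups, so layers 4 and 5 have widths at most $J(m/s+J)$ and $2J$.

*Run time.* Each linear program asks for an affine function that is at least $1$ on some binary vectors and at most $-1$ on others, with at most $N$ constraints. These programs and all other steps take polynomial time. ∎

### 3.4 Proofs of Theorem 2 and Corollary 3

Proposition 5 provides $m\le M^-$ anchors. We multiply consecutive widths in Theorem 7 and use $k\le2d$. This bounds the number of parameters by
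$$
\widetilde O\big(dn_0+k^2s^\beta+kms^{\beta-1}\big).
$$
For $s=1$ this is $\widetilde O(dn_0+km)$, because $k^2\le4dn_0$.

For the neuron bound, take $s=\lceil(m/k)^{(1-q^2)/2}\rceil$. If $m\le k$, then $s=1$ and all widths are $\widetilde O(n_0)$. Otherwise, $k$, $ks^\beta$ and $m/s$ are all at most $C_qU$, where
$$
U=\sqrt{km}\,(m/k)^{q^2/2}.
$$
The network then has $\widetilde O(n_0+U)$ neurons and $\widetilde O(dn_0+U^2)$ parameters. If $q^2\log m\lesssim1$, then $U\lesssim\sqrt{km}$. This proves Theorem 2.

Lemma 11 is uniform over components, and Proposition 6 is uniform over a ball. Finiteness of the classes was used only for computation, so Corollary 3 follows. ∎

### 3.5 Proof of Theorem 8

Let $A\in\mathbb R^{K\times d}$ have independent $N(0,1/K)$ entries, where
$$
K=\big\lceil C\varepsilon^{-2}\big(k+\log(2m(M^-+M^+)/\eta)\big)\big\rceil .
$$
The matrix deviation inequality (Vershynin, 2018, Section 9.1) states that, for a bounded set $\mathcal S$ and $y\geq 0$, with probability at least $1-2e^{-y^2}$,
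$$
\sup_{v\in\mathcal S}\big|\|Av\|_2-\|v\|_2\big|\lesssim K^{-1/2}\Big(w(\mathcal S)+y\sup_{v\in\mathcal S}\|v\|_2\Big).
$$
Apply it to each set $\mathcal S=\mathcal X_\ell-a$ with $a\in\mathcal A\cup\{0\}$. For every $x\in\mathcal X_\ell$, we have $\sup_{v\in\mathcal S}\|v\|_2\le\|x-a\|_2+\delta_\ell$. Moreover, $w(\mathcal S)\le\sqrt\kappa\,\delta_\ell+\|c_\ell-a\|_2$. Thus, with probability at least $1-\eta/2$, for all such $\ell$, $a$ and $x$,
$$
\big|\|A(x-a)\|_2-\|x-a\|_2\big|\le\frac\varepsilon{30}\big(\|x-a\|_2+\delta_\ell\big).
$$
This has three consequences.

- All samples satisfy $\|Ax\|_2\le2R$.
- For $x\in\mathcal X^-$ and its anchor $a$ from (A1), $\|A(x-a)\|_2/t(a)\le q+4\varepsilon/3\le\sqrt\alpha$.
- For $x\in\mathcal X^+$ and any anchor $a$, (A2) gives $\|A(x-a)\|_2/t(a)\ge1-\varepsilon/10\ge\sqrt{\alpha'}$.

For each scale $t$, compose $x\mapsto Ax/t$ with a wave layer for $(2R/t)\mathbb B_2^K$, using $\eta'=\eta/(2m)$. Together these form one hidden layer of width $\widetilde O(\bar ns^\beta)$.

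The second layer has one neuron per group. It is given by Proposition 6 at the scale of that group and is found by linear programming. Some such neuron fires on each negative sample, and none fires on a positive sample. So the sign of minus their sum interpolates the data. Taking $s=\lceil(m/(2\bar n))^{(1-q^2)/2}\rceil$ gives the last claim. ∎

### 3.6 Proof of Theorem 10(a)

Shattering one point per component would only give a bound of order $M$. The next lemma supplies the additional factor $\kappa$.

**Lemma 12.** Let $1\le r\le n$, and let $\mathcal F$ be a family of maps $\{1,\dots,M\}\times\{\pm1\}^n\to\{\pm1\}$ of VC dimension at most $V$, where $V\ge1$. Suppose that for every $x=(x_1,\dots,x_M)\in(\{\pm1\}^n)^M$, some $F\in\mathcal F$ satisfies, for all $i$,
$$
F(i,y)=-1\ \text{ if }\mathrm d_H(y,x_i)\le r,\qquad F(i,y)=+1\ \text{ if }\mathrm d_H(y,-x_i)\le r .
$$
Then
$$
V\log(CMVn^3)\ge M\Big(\frac{r^2}{16n}-\log64\Big).
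$$

*Proof.* Let $E_{F,i}$ be a level set of $F(i,\cdot)$ of density at least $1/2$. Call $x$ *remote* if some $F$ has $\mathrm d_H(x_i,E_{F,i})>r$ for all $i$. By assumption, every $x$ becomes remote after negating suitable blocks $x_i$. So at least a fraction $2^{-M}$ of all $x$ are remote.

*Approximate densities.* Put $\zeta=1/(12n)$. By the VC law of large numbers (Vershynin, 2018, Theorem 8.3.23), every distribution admits a multiset of $O(V/\zeta^2)$ points that estimates the probabilities of all sets in a class of VC dimension $V$ to within $\zeta$. For each $i$ and each prefix $v\in\{\pm1\}^j$, $0\le j\le n$, fix such a multiset $S_{i,v}$ for the uniform distribution on the extensions of $v$.

Given $F$ and $i$, let $\mu(v)$ be the density of $E_{F,i}$ in $S_{i,v}$, and set
$$
\varphi(v)=\max\{0,\ \mu(v)-2\zeta(n-j)\}.
$$
The true density at $v$ is the average of the true densities at its two children. Hence
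$$
\varphi(v)\le\tfrac12\big(\varphi(v,1)+\varphi(v,-1)\big),\qquad\varphi(\emptyset)\ge\tfrac14,\qquad\varphi=\mathbb 1_{E_{F,i}}\ \text{ on }\{\pm1\}^n .
$$

*A coupling.* For each $F$, we define a law $\mathbb P_F$ on pairs $(x,y)$. The blocks $(x_i,y_i)$ are independent, and each is generated bit by bit.

Suppose that the current prefix $v$ of $y_i$ has $\varphi(v)>0$. Write $\varphi(v,\sigma)=\bar\varphi\,(1+\sigma a)$ for $\sigma=\pm1$, where $\bar\varphi\ge\varphi(v)$ and $|a|\le1$. The next bit of $y_i$ is $\sigma$ with probability
$$
\pi(\sigma)=\frac{(1+\sigma a)^2}{2(1+a^2)}=\frac12+\frac{\sigma a}{1+a^2}.
$$
Given $\sigma$, the next bit of $x_i$ differs from $\sigma$ with probability $\max\{0,1-1/(2\pi(\sigma))\}\le2|a|$. This makes the new bit of $x_i$ uniform given the past. So under $\mathbb P_F$, the vector $x$ is uniform. Moreover, $\varphi$ stays positive along $y_i$, so $y_i\in E_{F,i}$.

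Let $b=r/(4n)$. Since $1+2|a|b\le(1+a^2)(1+b^2)$,
$$
\pi(\sigma)(1+2|a|b)\le\frac{1+b^2}2\cdot\frac{\varphi(v,\sigma)^2}{\varphi(v)^2}.
$$
We multiply over all bits, and the quotients telescope. For every $F$ and every $y$, this gives
$$
\sum_x\mathbb P_F(x,y)(1+b)^{\mathrm d_H(x,y)}\le2^{-nM}\,16^M(1+b^2)^{nM}.\tag{5}
$$

*Counting.* For fixed $y$, the function $x\mapsto\mathbb P_F(x,y)$ depends on only two things:

- the $M$ signs that select the level sets;
- the values of $F(i,\cdot)$ on the multisets $S_{i,(v,\pm1)}$, where $v$ runs through the proper prefixes of $y_i$.

These multisets contain $O(MVn^3)$ points in total. By Sauer's lemma, there are at most $2^M\Pi$ such functions, where $\Pi=(CMVn^3)^V$.

If $x$ is remote, the corresponding $F$ satisfies $\sum_y\mathbb P_F(x,y)(1+b)^{\mathrm d_H(x,y)}\ge2^{-nM}(1+b)^{rM}$. We sum over the remote $x$. Then, for each $y$, we bound the maximum over $F$ by the sum over the distinct functions and apply (5):
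$$
2^{-M}(1+b)^{rM}\le\sum_y\sum_x\max_F\mathbb P_F(x,y)(1+b)^{\mathrm d_H(x,y)}\le2^M\,\Pi\,16^M(1+b^2)^{nM}.
$$
Taking logarithms gives $\log\Pi\ge M(rb/2-nb^2-\log64)$, which is the claim. ∎

*The data.* For a large constant $C_1$, let
$$
n=\Big\lfloor\frac{\kappa}{C_1\rho^4\log(e/\rho)}\Big\rfloor,\qquad r=\lfloor\rho^2n\rfloor .
$$
If the constant $C$ in the theorem is large compared with $C_1$, then $2^n\ge M$ and $r^2/n\ge32\log64$. Also $r^2/n\simeq\kappa/\log(e/\rho)$ and $2n\le d$.

Rescale so that $\delta=2\sqrt n$. By a volume argument, there are $z_1,\dots,z_M\in2\delta\mathbb B_2^n$ at mutual distance at least $\delta$. For $x\in(\{\pm1\}^n)^M$, define
$$
\mathcal X^-=\{(z_i,y):\mathrm d_H(y,x_i)\le r\},\qquad\mathcal X^+=\{(z_i,y):\mathrm d_H(y,-x_i)\le r\},
$$
where $i\le M$ and $y\in\{\pm1\}^n$. We pad these vectors with zeros. Their norms are at most $3\delta\le R$.

The centers $(z_i,\pm x_i)$ with radii $2\sqrt r\le\rho\delta$ form a mutual covering with all $\delta_\ell=\delta$. Each component has at most $(en/r)^r$ points, so
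$$
w^2(\mathcal X_\ell-c_\ell)/\delta^2\lesssim(r^2/n)\log(en/r)\lesssim\kappa/C_1 .
$$
Hence all these data sets belong to $\mathfrak D$.

*The networks.* Suppose that each of these data sets is interpolated with at most $W$ nonzero weights. We count such networks as in Baum and Haussler (1989). Weights attached to the padding can be deleted. After constant neurons are absorbed into biases, at most $W$ neurons remain, and there are $(2nW)^{O(W)}$ wiring diagrams.

A neuron with $f$ inputs realizes at most $(\nu+1)^{f+1}$ patterns on $\nu$ points. So each diagram realizes at most $(\nu+1)^{2W}$ labelings, and the whole family has VC dimension $V\lesssim W\log(2nW)$. Lemma 12 now gives
$$
W\log^2(2nMW)\gtrsim\kappa M/\log(e/\rho),
$$
and hence $W\ge W_0$. Finally, a network with $U$ neurons has at most $U(U+2n)$ weights that are not attached to the padding. Since $n\le\kappa/\rho^4$, the neuron bound follows. ∎

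### 3.7 Proof of Theorem 10(b)

Let $\gamma$ be the standard Gaussian measure. We use two facts.

- The measure of an intersection of origin-symmetric slabs is at least the product of their measures (Šidák, 1967).
- For a Borel set $S$, $\xi\sim\gamma$ and $y\ge0$, we have $\gamma(S)\,\mathbb P(\mathrm d(\xi,S)\ge y)\le e^{-y^2/4}$ (Maurey, 1991).

*The data.* We work in dimension $n=\lfloor\kappa/\rho^2\rfloor$ and pad with zeros. Rescale so that $\delta=\sqrt n$, and put $r=\rho\sqrt n$ and $\sigma=R/(4\delta)$. Let $\Gamma=(2\kappa\sqrt n)^{-1}\mathbb Z^n$. Write $y^\Gamma$ for a point of $\Gamma$ nearest to $y$, so that $\|y-y^\Gamma\|_2\le1/(4\kappa)$.

For $i\le M$, draw independent $z_i\sim N(0,\sigma^2I_n)$ and $\xi_i^\pm\sim N(0,I_n)$. Set $c_i^\pm=(z_i+\xi_i^\pm)^\Gamma$. Let $\mathcal X^\pm$ consist of the points of $\Gamma$ within distance $r$ of some $c_i^\pm$.

With probability at least $1-CM^2e^{-cn}\ge1/2$, we have for all $i\ne j$
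$$
\|z_i\|_2\le R/2,\quad\|\xi_i^\pm\|_2\le2\delta,\quad\|\xi_i^+-\xi_i^-\|_2\ge1.2\,\delta,\quad\|z_i-z_j\|_2\ge\sigma\delta .
$$
On this event the data lie in $\Gamma\cap R\mathbb B_2^n$, and centers of opposite classes are at least $\delta$ apart. Each centered component has squared mean width at most $r^2n\le\kappa\delta^2$. Thus the data set belongs to $\mathfrak D$.

*A fixed first layer.* Fix at most $c_0\kappa\sigma$ hyperplanes $\langle v_j,\cdot\rangle+b_j=0$ with unit normals, where $c_0$ is a small constant. Constant neurons can be ignored. Consider one site $(z,\xi^+,\xi^-)$, and put
$$
u_j=|\langle v_j,z\rangle+b_j|,\qquad S=\{y:|\langle v_j,y\rangle|\le u_j/2\ \text{ for all }j\}.
$$
The density of $u_j$ is at most $1/\sigma$. For a standard normal variable $g$, the constant $C_2=\int_0^\infty-\log\mathbb P(|g|\le y/2)\,dy$ is finite. Šidák's inequality gives
$$
\mathbb E_z\log\frac1{\gamma(S)}\le C_2c_0\kappa .
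$$
For small $c_0$, Markov's inequality shows that $\gamma(S)\ge e^{-\kappa/32}$ with probability at least $7/8$. Also, $\min_ju_j>1/\kappa$ with probability at least $1-c_0\ge7/8$.

Condition on a $z$ with both properties. Since $(r-1)^2\ge\kappa/4$, Maurey's inequality gives
$$
\mathbb P\big(\mathrm d(\xi^\pm,S)\ge r-1\big)\le e^{-\kappa/32}\le1/8 .
$$
So with probability at least $1/2$ overall, $z$ has both properties and there are $y^\pm\in S$ with $\|y^\pm-\xi^\pm\|_2<r-1$.

In that case $(z+y^\pm)^\Gamma\in\mathcal X^\pm$. Both points lie strictly on the same side of every hyperplane as $z$, because $u_j/2+1/(4\kappa)<u_j$. The layer thus gives the same output on two samples with opposite labels. The sites are independent, so the layer avoids such a collision with probability at most $2^{-M}$.

*All first layers.* The set $\Gamma\cap R\mathbb B_2^n$ has at most $(C\sigma\kappa n)^n$ points, and halfspaces have VC dimension $n+1$. Hence layers of width at most $c_0\kappa\sigma$ have at most
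$$
\exp\big(Cn^2\kappa\sigma\log(\sigma\kappa n)\big)
$$
distinct restrictions to this set. By the assumption on $M$, this number is less than $2^{M-1}$. A union bound over one representative of each restriction shows that, with positive probability, the data set belongs to $\mathfrak D$ and every such layer has a collision. No network with such a first layer interpolates it. ∎

## 4 Conclusion

The square-root saving of worst-case memorization extends to mutual coverings, up to an additive $O(\rho^2)$ in the exponent. In the range of Theorem 10(b), our bounds determine the number of parameters up to logarithms for every fixed $\rho<1/2$, and the number of neurons for $\rho\le\log^{-1/2}M$. It remains open whether the factor $(M^-/k)^{q^2/2}$ is needed for constant $\rho$, and whether two hidden layers can match five. We have not optimized the logarithmic factors, which are larger than those of DFG, and we have not tested the algorithm numerically.
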